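\documentclass{article}

\title{The Power Envelope of FDR Control with a Few Independent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times, booktabs}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}

\begin{document}

\maketitle

\begin{abstract}
The Benjamini--Hochberg (BH) procedure relies on positive dependence (PRDS), and it spends at most a fraction $\pi_0$ of its False Discovery Rate (FDR) level $\alpha$, where $\pi_0$ is the proportion of true hypotheses. This paper determines how much power is available when the p-values fall into $K$ known independent blocks of equal size, with arbitrary dependence inside each block. For every $K\geq3$ we construct, through e-Closure, a method that controls FDR in finite samples. Suppose that the blocks grow and share a concave p-value distribution with $\pi_0\geq1/\sqrt K$. Then, at every level $\alpha<\pi_0$ but one, the method rejects the largest fraction of the hypotheses that any valid method can reject with probability tending to one, even a method that also assumes PRDS. If false hypotheses give no p-values above $\lambda$, this fraction is that of the oracle that knows $\pi_0$ as soon as $K(1-\lambda)\pi_0\geq1$, a condition that is sharp for $\alpha\leq\lambda\pi_0$. Two blocks with a common distribution suffice to match BH, but for $\alpha\leq0.2$ they admit no method that is optimal at all such distributions.
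\end{abstract}

\section{Introduction}

The procedure of \citet{BH1995} controls FDR at level $\pi_0\alpha$ under Positive Regression Dependency on a Subset \citep[PRDS;][]{BY2001}. This guarantee has two shortcomings. The gap between $\pi_0\alpha$ and $\alpha$ goes unused, and PRDS is a strong assumption. The usual remedy for either one makes the other worse. Plugging in an estimate of $\pi_0$ closes much of the gap, but the standard finite-sample proofs need independence \citep{Storey2002, STS2004}. The correction of \citet{BY2001} removes PRDS, but divides the level by the logarithm of the number of hypotheses.

\citet{Goeman2026} recently showed that part of the gap can be recovered under PRDS at no cost. His closed BH method, built with the e-Closure principle \citep{Xu2025}, never rejects less than BH. \citet{Ramdas2026} gave further uniform improvements. These results leave a basic question open. How much of the gap can be recovered under dependence, by any method, and what has to be assumed in order to recover all of it?

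This paper answers the question for a common form of dependence. The p-values come in $K$ independent blocks, such as chromosomes, plates or separate experiments, and nothing is assumed about the dependence inside a block. The number $K$ is fixed and may be as small as three, so that each p-value may depend on a third of all the others. FDR control is required in finite samples, over the whole model. Power is measured in the limit of large blocks that share a concave p-value distribution $F$. There are three main findings.

First, there is an explicit power envelope $\rho_K(F)$. No valid method rejects a larger fraction of the hypotheses with probability tending to one, even if it may assume PRDS in addition (Theorem~\ref{thm:bound}). For $K\geq3$, a single deterministic method is valid without PRDS (Theorem~\ref{thm:fdr}) and attains the envelope at all $F$ with $\pi_0\geq1/\sqrt K$, for all levels $\alpha<\pi_0$ except one critical level (Theorem~\ref{thm:optimal}). On this class, therefore, PRDS adds no power once three independent blocks are available.

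Second, a bounded number of blocks can close the gap completely. Suppose that false hypotheses give no p-values above $\lambda$, that $\alpha\leq\lambda\pi_0$, and that $K\geq3$. Critical levels aside, the power of BH at the oracle level $\alpha/\pi_0$ is attainable at all such $F$ if and only if $K(1-\lambda)\pi_0\geq1$ (Theorem~\ref{thm:threshold}). In words, the p-values above $\lambda$ must be numerous enough to fill one block.

Third, three is the smallest number of blocks for which this theory holds. Two blocks suffice to match BH, but for $\alpha\leq0.2$ no two-block method attains the envelope at all $F$ (Proposition~\ref{prop:two}). With one block, no method matches BH at any fixed level (Proposition~\ref{prop:one}).

The closest earlier results are those of \citet{GuoSarkar2020} and \citet{HeesenJanssen2015}. They obtain adaptive FDR control for independent blocks under positive or reverse-martingale dependence within blocks. Both add at least one block size to the count in Storey's estimator, which inflates it by at least $1/(K(1-\lambda))$ however large the blocks are. \citet{NguyenFithian2025} allow arbitrary dependence within a known dependency graph, but their methods reject subsets of the BH set. \citet{IgnatiadisHuber2021} use independent blocks to learn hypothesis weights, and we borrow their idea of letting the other blocks tune the test in a given block. \citet{BR2009} study adaptive methods under dependence without blocks, and \citet{FDR2009} give an asymptotic optimality theory under independence.

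We describe the model in Section~\ref{sec:model} and the envelope in Section~\ref{sec:envelope}. Section~\ref{sec:ecollection} constructs an e-collection, from which Sections~\ref{sec:fdr} and~\ref{sec:optimal} derive FDR control and optimality. Section~\ref{sec:simple} gives two methods in closed form, and Section~\ref{sec:howmany} counts the blocks that are needed. The remaining proofs are in Appendix~\ref{sec:proofs}. Table~\ref{tab:preview} shows the size of the effect in an example that can be calculated by hand.

\begin{table}[!ht]
\centering
\caption{Limiting number of rejections per 10,000 hypotheses at $\alpha=0.1$, for independent p-values with distribution $F(u)=0.7u+0.3\min\{\sqrt{2u},1\}$. The third row bounds the number that can be reached with probability tending to one. The calculation is in Section~\ref{sec:howmany}.}
\label{tab:preview}
\smallskip
\begin{tabular}{llr}
\toprule
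Method & Assumption for FDR control & Rejections\\
\midrule
Benjamini--Yekutieli & none & 0\\
BH & PRDS & 208\\
Any method, including closed BH & PRDS & $<211$\\
This paper & three independent blocks & \textbf{317}\\
BH at level $\alpha/\pi_0$ & PRDS and $\pi_0$ known & 317\\
\bottomrule
\end{tabular}
\end{table}

\section{Independent blocks} \label{sec:model}

Random variables are written in boldface, and $[m]=\{1,\ldots,m\}$. We have p-values $\p_1,\ldots,\p_m$ for hypotheses $H_1,\ldots,H_m$, of which those with index in the unknown set $N$ are true. A method returns a set $\R\subseteq[m]$, possibly using independent randomization. Its FDR is the expectation of the false discovery proportion $|\R\cap N|/(|\R|\vee1)$. The level $\alpha\in(0,1)$ is fixed.

The set $[m]$ is split into known blocks $B_1,\ldots,B_K$. Unless stated otherwise, each has size $n=m/K$. We write $\F_k$ for the empirical distribution function of the p-values in block $k$.

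\begin{assumption}[Independent blocks] \label{ass:blocks}
The vectors $(\p_i)_{i\in B_k}$, $k\in[K]$, are independent, and $\P(\p_i\leq u)\leq u$ for all $i\in N$ and $u\in[0,1]$.
\end{assumption}

A method is \emph{valid} if its FDR is at most $\alpha$ for every $N$ and every distribution that satisfy Assumption~\ref{ass:blocks}. It is \emph{valid for PRDS blocks} if this is required only of those distributions that are also PRDS. Here PRDS means that $\P(\p\in D\mid\p_i\leq u)$ is non-decreasing in $u$ for all $i\in N$ and all increasing sets $D$. Valid methods are valid for PRDS blocks, and so are BH and closed BH.

To measure power we use the two-groups model, as in \citet{GW2002}. A \emph{concave} $F$ is a distribution function on $[0,1]$ with a non-increasing density $f$ and with $\pi_0:=f(1-)>0$. Such an $F$ is a mixture of a uniform distribution, with weight $\pi_0$, and a distribution for the false hypotheses. All limits are for $n\to\infty$ with $K$ fixed, and a method is then understood as a sequence of methods. We say that a method \emph{secures} $\rho$ at $F$ if, for independent p-values with distribution $F$,
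\[
\P\big(|\R|\geq(\rho-\varepsilon)m\big)\to1\quad\textrm{for every $\varepsilon>0$.}
\]
Our benchmarks are the fractions
\[
\rho(x)=\max\{F(t)\colon t\in[0,1],\ xt\leq\alpha F(t)\}.
\]
Except when $\alpha f(0+)=x$, this is the limiting fraction that BH rejects at level $\alpha/x$. Thus $\rho(1)$ belongs to BH and $\rho(\pi_0)$ to the oracle. Our positive results on power do not need independence within blocks. They only need that
\[
\bD=\max_{k\in[K]}\ \sup_{u\in[0,1]}|\F_k(u)-F(u)|
\]
is small. For independent p-values with distribution $F$ we have $\bD=O_\P(n^{-1/2})$.

\section{A power envelope} \label{sec:envelope}

Dependence makes adaptation hard because a block with many true hypotheses can, some of the time, look exactly like a sample from $F$. To quantify this, define for $c>0$
\begin{align}
a(c,t)&=\int_0^t\min\{f(u),c\}\,du=\min_{0\leq u\leq t}\{cu+F(t)-F(u)\}, \label{eq:a}\\
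q(c)&=\frac{a(c,1)}c=\min_{0\leq u\leq1}\Big\{u+\frac{1-F(u)}c\Big\}. \label{eq:q}
\end{align}
The second forms hold because $f$ is non-increasing. We will see that a block in which a fraction $cq(c)$ of the hypotheses is true can imitate $F$ with probability $q(c)$. When it does, the true hypotheses with p-values below $t$ make up a fraction $a(c,t)$ of the block. Independent blocks must each succeed separately, which leads to
\begin{equation} \label{eq:Psi}
\Psi(t)=\sup_{c_1,\ldots,c_K>0}\ \prod_{k=1}^Kq(c_k)\cdot\frac1K\sum_{k=1}^Ka(c_k,t).
\end{equation}
The \emph{power envelope} is
\[
\rho_K(F)=\max\{F(t)\colon t\in[0,1],\ \Psi(t)\leq\alpha F(t)\}.
\]

The function $\psi=\Psi\circ F^{-1}$ is convex and 1-Lipschitz, with $\psi(0)=0$. This is because $a(c,F^{-1}(y))$ is the integral over $[0,y]$ of the non-decreasing function $\min\{1,c/f\circ F^{-1}\}$. Hence $\Psi(t)/F(t)$ is non-decreasing in $t$. We call its limit as $t\downarrow0$ the \emph{critical level} $\alpha_K(F)$. Below it the envelope is zero, in analogy with the criticality phenomenon for BH \citep{Chi2007}.

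Lemma~\ref{lem:imitate} makes the imitation argument exact, for every $n$. Its proof uses a hidden state with two values in each block. Latent variables are a familiar source of PRDS distributions \citep{BY2001}, and \citet{Zhang2026} uses a two-state example against mirror thresholds.

\begin{lemma} \label{lem:imitate}
Let $F$ be concave, let $c_1,\ldots,c_K>0$, and put $\eta(u)=\frac1K\sum_k\min\{1,c_k/f(u)\}$. If a method is valid for PRDS blocks, then, for independent p-values with distribution $F$,
\[
\prod_{k=1}^Kq(c_k)\cdot\E\bigg(\frac{\sum_{i\in\R}\eta(\p_i)}{|\R|\vee1}\bigg)\leq\alpha.
\]
\end{lemma}

The resulting bound does not ask the method to be monotone or symmetric, or to reject the smallest p-values.

\begin{theorem} \label{thm:bound}
Let $K\geq1$ and let $F$ be concave. No method that is valid for PRDS blocks secures more than $\rho_K(F)$ at $F$.
\end{theorem}

\begin{proof}
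Suppose that a method secures $\rho>\rho_K(F)$. Take $t$ with $\rho_K(F)<F(t)<\rho$, so that $\Psi(t)>\alpha F(t)$, and take $c_1,\ldots,c_K$ for which the expression in \eqref{eq:Psi} exceeds $\alpha F(t)$. With probability tending to one, $\R$ is at least as large as $\{i\colon\p_i\leq t\}$. Since $\eta$ is non-decreasing, its average over $\R$ is then at least its average over $\{i\colon\p_i\leq t\}$. The latter average converges in probability to $\frac1K\sum_ka(c_k,t)/F(t)$. This contradicts Lemma~\ref{lem:imitate}.
\end{proof}

We can think of $\Psi(t)/t$ as the smallest estimate of $\pi_0$ that $K$ blocks can justify. Proposition~\ref{prop:sandwich} locates it.

\begin{proposition} \label{prop:sandwich}
Let $F$ be concave. For all $t\in[0,1]$ and $\lambda\in[0,1)$,
\[
\pi_0t\ \leq\ \Psi(t)\ \leq\ \frac{\max\{1-F(\lambda),1/K\}}{1-\lambda}\,t.
\]
Moreover, $\Psi(t)\geq\frac12\big\{\pi_0+f\big(1-\frac1{2K}\big)\big\}t$ for $t\leq1-\frac1{2K}$.
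\end{proposition}

If $K\pi_0>1$, the choice $\lambda=1-1/(K\pi_0)$ gives $\Psi(t)/t\leq f(\lambda)$. Together, the bounds say that $K$ blocks allow us to read off the density at a distance of order $1/K$ from $1$, whereas the oracle reads it at $1$. The choice $\lambda=1/2$ shows that $\rho_K(F)>\rho(1)$ whenever $K\geq3$ and $\rho(1)>0$.

\section{An e-collection} \label{sec:ecollection}

Theorem~\ref{thm:bound} treats one $F$ at a time. A method that aims at the envelope for all $F$ faces a harder problem, since a block may imitate different distributions on different occasions, and the errors made on these occasions add up. We control the sum by rejecting only when all blocks look alike.

Let $K\geq3$ and choose an integer $L\geq2$. Put
\[
\pi_*=1/\sqrt K,\qquad\delta=1/L,\qquad\beta=\alpha(1-\sqrt\delta),\qquad T=\{0,\delta,2\delta,\ldots,1\}.
\]
For a \emph{shift} $\xi\in[0,1)$, the \emph{profile} of block $k$ is the rounded distribution function
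\[
\G_k(u)=\delta\big(\lfloor\F_k(u)/\delta-\xi\rfloor+\xi\big),\qquad u\in T.
\]
It is non-decreasing, it satisfies $\G_k\leq\F_k<\G_k+\delta$ on $T$, and for fixed $\xi$ it has finitely many possible values. Rounding to a shifted grid is a standard way to make nearby estimates coincide \citep[e.g.,][]{ILPS2022}. We call a profile $G$ \emph{plausible} if $G(u)\geq u-2\delta$ for all $u\in T$.

For a plausible profile $G$ we define discrete versions of \eqref{eq:a} and \eqref{eq:q}. For $c\geq0$ and $t,u\in T$, let
\begin{align*}
s_G(u)&=\max\{1-G(u),\ \pi_*(1-u+2\delta)\},\\
q_G(c)&=1\wedge\min_{u\in T}\{u+s_G(u)/c\},\qquad q_G(0)=1,\\
a_G(c,t)&=\min_{u\in T,\,u\leq t}\{cu+G(t)-G(u)+\delta\}.
\end{align*}
Define $\Psi_G(t)$ by \eqref{eq:Psi}, with $q_G$ and $a_G$ in place of $q$ and $a$, and with the supremum over $c_1,\ldots,c_K\geq0$. The \emph{threshold} $t_G$ is the largest $t\in T\setminus\{0\}$ such that
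\begin{equation} \label{eq:tG}
\max\{\Psi_G(t),\ \pi_*t\}\leq\beta G(t).
\end{equation}
We call $G$ \emph{active} if it is plausible and such a $t$ exists. In that case $G(t_G)>0$.

For $S\subseteq[m]$, let
\begin{equation} \label{eq:exi}
\e_S^\xi=\frac{|\{i\in S\colon\p_i\leq t_G\}|}{\beta mG(t_G)}\quad\textrm{if $\G_1=\cdots=\G_K=G$ and $G$ is active,}
\end{equation}
and let $\e_S^\xi=0$ otherwise. Finally we average out the shift, in the way that \citet{RenBarber2024} derandomize knockoffs:
\[
\e_S=\int_0^1\e_S^\xi\,d\xi.
\]

Let $\I_r$ be the index set of the $r$ smallest p-values, with ties broken by index. The \emph{envelope method} rejects $\I_\rr$, where
\begin{equation} \label{eq:r}
\rr=\max\big\{0\leq r\leq m\colon r\alpha\,\e_{\{i\}}\geq1\textrm{ for all $i\in\I_r$}\big\}.
\end{equation}
Since $\e_S=\sum_{i\in S}\e_{\{i\}}$, this is the largest $r$ that meets the e-Closure condition of \citet{Xu2025}, namely $\alpha\e_S\geq|\I_r\cap S|/(r\vee1)$ for all $S$. It is also the e-BH procedure of \citet{WangRamdas2022} applied to the values $m\e_{\{i\}}$.

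\section{FDR control} \label{sec:fdr}

We have to show that $(\e_S)$ is an e-collection, that is, that $\E(\e_N)\leq1$. Fix a shift $\xi$, and suppose throughout this section that Assumption~\ref{ass:blocks} holds. Write
\[
\sigma_k=\frac{|N\cap B_k|}n,\qquad\V_k(u)=\frac{|\{i\in N\cap B_k\colon\p_i\leq u\}|}n,
\]
so that $\E(\V_k(u))\leq\sigma_ku$. Fix also an active profile $G$, and put
\[
y_k=\P(\G_k=G),\qquad z_k=\P(\G_k\textrm{ is plausible}),\qquad d_k=z_k-y_k.
\]
We assume that all $y_k>0$, since $G$ contributes nothing to $\E(\e_N^\xi)$ otherwise.

The first lemma is the central step. It says that if a block often shows some plausible profile, then a block with suitably fewer true hypotheses could show $G$ itself equally often. Like the horizons of \citet{Goeman2026}, it rests on the fact that the true hypotheses with large p-values cannot outnumber the large p-values.

\begin{lemma} \label{lem:key}
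Let $c'_k=\sigma_k/(y_k+d_k/\pi_*)$. Then $q_G(c_k')\geq z_k$.
\end{lemma}

\begin{proof}
This is trivial if $\sigma_k=0$, so let $\sigma_k>0$. For $u\in T$ we have
\[
\sigma_k-\V_k(u)\leq1-\F_k(u)\leq1-\G_k(u).
\]
The right-hand side is at most $s_G(u)$ if $\G_k=G$. It is at most $1-u+2\delta\leq s_G(u)/\pi_*$ if $\G_k$ is any other plausible profile. Therefore
\[
\sigma_k(z_k-u)\leq\E\big((\sigma_k-\V_k(u))\,1\{\G_k\textrm{ is plausible}\}\big)\leq(y_k+d_k/\pi_*)\,s_G(u).
\]
So $z_k\leq u+s_G(u)/c_k'$ for all $u\in T$. Also $z_k\leq1$.
\end{proof}

The second lemma bounds the contribution of $G$ by a probability. Let $\G_1',\ldots,\G_K'$ be independent, where $\G_k'$ has the distribution of $\G_k$ conditional on being plausible. These distributions do not depend on $G$.

\begin{lemma} \label{lem:contribution}
$\E\big(\e_N^\xi\,1\{\G_1=\cdots=\G_K=G\}\big)\leq\P(\G'_k=G\textrm{ for at least $K-1$ values of $k$})$.
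\end{lemma}

\begin{proof}
Write $t=t_G$ and $c_k=\sigma_k/y_k$. If $\G_k=G$, then $\V_k(t)\leq\V_k(u)+G(t)+\delta-G(u)$ for every $u\in T$ with $u\leq t$. Taking expectations and minimizing over $u$ gives
\[
\E\big(\V_k(t)\,1\{\G_k=G\}\big)\leq y_k\,a_G(c_k,t).
\]
By independence of the blocks, the left-hand side of the lemma is therefore at most
\begin{equation} \label{eq:contribution}
\frac1{\beta G(t)}\prod_{k}y_k\cdot\frac1K\sum_{k}a_G(c_k,t).
\end{equation}
Since $\sigma_k\leq1$ and $y_k+d_k/\pi_*\geq z_k$, we have
\[
0\leq c_k-c_k'=\frac{\sigma_kd_k}{\pi_*y_k(y_k+d_k/\pi_*)}\leq\frac{d_k}{\pi_*y_kz_k}.
\]
By its definition, $a_G$ is non-negative and $a_G(c_k,t)\leq a_G(c_k',t)+t(c_k-c_k')$. With Lemma~\ref{lem:key} we get
\[
\prod_kz_k\cdot\frac1K\sum_ka_G(c_k,t)\leq\Psi_G(t)+\frac t{K\pi_*}\sum_k\frac{d_k}{y_k}\leq\beta G(t)\Big(1+\sum_k\frac{d_k}{y_k}\Big),
\]
where the last step uses $1/(K\pi_*)=\pi_*$ and \eqref{eq:tG}. Put $\theta_k=y_k/z_k=\P(\G_k'=G)$, so that $d_k/y_k=(1-\theta_k)/\theta_k$. Then \eqref{eq:contribution} is at most
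\[
\prod_k\theta_k\cdot\Big(1+\sum_k\frac{1-\theta_k}{\theta_k}\Big)=\prod_k\theta_k+\sum_k(1-\theta_k)\prod_{l\neq k}\theta_l,
\]
which is the stated probability.
\end{proof}

The number three now enters: $K-1$ blocks form a strict majority exactly when $K\geq3$.

\begin{theorem} \label{thm:fdr}
Let $K\geq3$, $n\geq1$ and $L\geq2$. Under Assumption~\ref{ass:blocks} we have $\E(\e_N)\leq1$, and the envelope method controls FDR at level $\alpha$.
\end{theorem}

\begin{proof}
As $K\geq3$, the events on the right-hand side of Lemma~\ref{lem:contribution} are disjoint for different $G$. Summing over the active profiles gives $\E(\e_N^\xi)\leq1$ for every $\xi$, and hence $\E(\e_N)\leq1$. By \eqref{eq:r}, $|\I_\rr\cap N|/(\rr\vee1)\leq\alpha\e_N$.
\end{proof}

\section{Optimality} \label{sec:optimal}

When the blocks share a distribution $F$, their profiles coincide for most shifts, and the thresholds are nearly the same for all those shifts. Lemma~\ref{lem:thresholds} gives the precision that we need. Its $O(\delta)$ terms are uniform over the data and the shift.

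\begin{lemma} \label{lem:thresholds}
Let $F$ be concave with $\pi_0\geq\pi_*$, and let $\alpha<\pi_0$. Suppose that $\bD\leq\delta^3/4$. Then the set of shifts for which all profiles coincide has Lebesgue measure at least $1-\delta$. For these shifts the common profile $G$ is plausible, $|G-F|\leq2\delta$ on $T$, and the following holds as $L\to\infty$.
\begin{enumerate}
\item If $\alpha>\alpha_K(F)$, then $G$ is active for all large $L$, and $F(t_G)=\bar\rho_L+O(\delta)$ for a non-random sequence $\bar\rho_L\to\rho_K(F)>0$.
\item If $\alpha<\alpha_K(F)$ and $t_0>0$, then for all large $L$ either $G$ is not active or $t_G<t_0$.
\end{enumerate}
\end{lemma}

\begin{theorem} \label{thm:optimal}
Let $K\geq3$. Let $F$ be concave with $\pi_0\geq1/\sqrt K$, and let $\alpha<\pi_0$ with $\alpha\neq\alpha_K(F)$. If $L\to\infty$ and $L^3\bD\to0$ in probability, then the envelope method satisfies
\[
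\rr/m\to\rho_K(F)\quad\textrm{in probability.}
\]
In particular, with $L=\lceil n^{1/7}\rceil+1$ it secures $\rho_K(F)$ at every such $F$, and no method that is valid for PRDS blocks secures more.
\end{theorem}

\begin{proof}
We may assume that $\bD\leq\delta^3/4$. A rejected hypothesis has $\e_{\{i\}}>0$, so its p-value is at most the largest threshold $t_G$ that occurs in \eqref{eq:exi} for some shift. Lemma~\ref{lem:thresholds} then gives $\rr/m\leq\rho_K(F)+o(1)$. This settles the case $\alpha<\alpha_K(F)$, in which $\rho_K(F)=0$.

Let $\alpha>\alpha_K(F)$. Let $\bt$ be the smallest threshold that occurs, and let $\rr'$ be the number of p-values that are at most $\bt$. By Lemma~\ref{lem:thresholds}, $\rr'/m$ and all the values $G(t_G)$ are $\bar\rho_L+O(\delta)$. For $i\in\I_{\rr'}$ it follows that
\[
\rr'\alpha\,\e_{\{i\}}\geq\frac\alpha\beta\,(1-\delta)\,\frac{\bar\rho_L-O(\delta)}{\bar\rho_L+O(\delta)}=\frac{1-O(\delta)}{1-\sqrt\delta},
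\]
which is at least $1$ for large $L$. Hence $\rr\geq\rr'$, and $\rr'/m\to\rho_K(F)$. The last sentence follows from $\bD=O_\P(n^{-1/2})$ and Theorem~\ref{thm:bound}.
\end{proof}

\section{Two methods in closed form} \label{sec:simple}

The envelope method shows what is attainable, but its grid makes it a poor choice at realistic sample sizes. This section gives two simple methods that aim at the upper bound of Proposition~\ref{prop:sandwich}. For their validity the blocks may have unequal sizes. Let $w_k=|B_k|/m$ and $w=\max_kw_k$, and fix $\lambda\in(0,1)$.

The first method runs Storey's procedure in each block and reports the results if the blocks agree. Fix a tolerance $\varepsilon>0$, put $\alpha'=\alpha/(1+\varepsilon)^4$, and compute
\begin{equation} \label{eq:agree}
\x_k=\frac{\max\{1-\F_k(\lambda),\,w\}}{1-\lambda},\qquad\bt_k=\max\{t\in[0,1]\colon\x_kt\leq\alpha'\F_k(t)\}.
\end{equation}
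The blocks \emph{agree} if $\max_k\x_k\leq(1+\varepsilon)\min_k\x_k$ and $0<\max_k\bt_k\leq(1+\varepsilon)\min_k\bt_k$. If they do, the \emph{agreement method} rejects every $H_i$ with $i\in B_k$ and $\p_i\leq\bt_k$, for all $k$. Otherwise it rejects nothing. Its \emph{non-adaptive version} uses $\x_k=1$ for all $k$.

\begin{theorem} \label{thm:agree}
Under Assumption~\ref{ass:blocks}, the agreement method controls FDR at level $\alpha$ if $K\geq3$. Its non-adaptive version does so if $K\geq2$.
\end{theorem}

Note that $w$ enters \eqref{eq:agree} as a floor. The earlier block estimators add it to the count, and so pay for it even when many p-values are large.

If PRDS can be assumed as well, no tolerance and no test of agreement are needed. Suppose that $w\leq1/2$, and let
\[
\tilde\x_k=\frac{\max\{1-\F_k(\lambda),\,w/(1-w)\}}{1-\lambda}.
\]
The \emph{maximum method} applies BH to all $m$ p-values at level $\alpha/\max_k\tilde\x_k$. It is monotone in the p-values, and it only loses power gradually when the blocks differ.

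\begin{theorem} \label{thm:max}
Under Assumption~\ref{ass:blocks} and PRDS, and if $w\leq1/2$, the maximum method controls FDR at level $\alpha$.
\end{theorem}

Unless the floor is reached, both methods behave in the limit like Storey's procedure without any correction.

\begin{proposition} \label{prop:power}
Let the blocks have equal size, and let $F$ be concave. Consider either version of the agreement method, with $\varepsilon\to0$ and $\bD=o_\P(\varepsilon)$, or the maximum method, with $\bD=o_\P(1)$. Let $x$ be the value of $\x_k$, respectively $\tilde\x_k$, when $\F_k$ is replaced by $F$. If $\alpha<x<\alpha f(0+)$, then $|\R|/m\to\rho(x)$ in probability.
\end{proposition}

\section{How many blocks?} \label{sec:howmany}

We return to blocks of equal size. Let $\mathcal F(\lambda,\pi_0)$ be the set of concave $F$ with $f=\pi_0$ on $(\lambda,1)$ and $\alpha f(0+)>\pi_0$. For these distributions the false hypotheses give no p-values above $\lambda$, and $\alpha$ exceeds the critical level of the oracle.

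\begin{theorem} \label{thm:threshold}
Let $\lambda,\pi_0\in(0,1)$ and $\alpha\leq\lambda\pi_0$.
\begin{enumerate}
\item If $K\geq3$ and $K(1-\lambda)\pi_0\geq1$, then the agreement method with $\varepsilon=n^{-1/3}$, which does not use $\pi_0$, secures $\rho(\pi_0)$ at every $F\in\mathcal F(\lambda,\pi_0)$.
\item If $K\geq1$ and $K(1-\lambda)\pi_0<1$, then there is an $F\in\mathcal F(\lambda,\pi_0)$ at which no method that is valid for PRDS blocks secures $\rho(\pi_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Proposition~\ref{prop:power} with $x=\pi_0$. For part 2, choose $\sigma$ with $\max\{\pi_0,K(1-\lambda)\pi_0\}<\sigma<1$, and define $c>\pi_0$ by $\sigma=\lambda c+(1-\lambda)\pi_0$. Let $f$ equal $c+(1-\sigma)/v$ on $[0,v]$, $c$ on $(v,\lambda]$, and $\pi_0$ on $(\lambda,1]$, with $v$ so small that $F\in\mathcal F(\lambda,\pi_0)$. The oracle threshold $t>0$ solves $\pi_0t=\alpha F(t)$, so $t\leq\alpha/\pi_0\leq\lambda$. Evaluating \eqref{eq:Psi} at $(c,\pi_0,\ldots,\pi_0)$ gives
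\[
\Psi(t)-\pi_0t\geq\Big(\frac\sigma c\cdot\frac{c+(K-1)\pi_0}K-\pi_0\Big)t=\frac{(c-\pi_0)\big(\sigma-K(1-\lambda)\pi_0\big)}{Kc}\,t>0.
\]
Hence $\rho_K(F)<F(t)=\rho(\pi_0)$, and Theorem~\ref{thm:bound} applies.
\end{proof}

The example of Table~\ref{tab:preview} has $\lambda=1/2$ and $\pi_0=0.7$, so three blocks suffice. For $x\geq0.7$ we have $\rho(x)=0.018x/(x-0.07)^2$, which gives $\rho(1)=0.0208$ and $\rho(0.7)=0.0317$. A method that assumes only PRDS is subject to Theorem~\ref{thm:bound} with $K=1$. There the choice $c=f(t)$ gives $\Psi(t)\geq t(1-0.15\sqrt{2t})$. This exceeds $\alpha F(t)$ at $t=0.00213$, so $\rho_1(F)<F(0.00213)<0.0211$.

With two blocks, the non-adaptive agreement method matches BH, by Theorem~\ref{thm:agree} and Proposition~\ref{prop:power}. However, Theorem~\ref{thm:optimal} has no two-block version.

\begin{proposition} \label{prop:two}
Let $K=2$ and $\alpha\leq0.2$. There are concave $F_1$ and $F_2$, with null proportions $0.8$ and $0.9$ and with critical level $\alpha/2$, such that no valid method secures both $\rho_2(F_1)$ at $F_1$ and $\rho_2(F_2)$ at $F_2$.
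\end{proposition}

Finally, one block is not enough even to match BH. The same is true of any number of blocks when all the signal sits in one of them, so some similarity between the blocks is needed in any result like Theorem~\ref{thm:optimal}. The proof uses many scales at once, as do the known examples for the logarithmic correction \citep{Hommel1983, GuoRao2008}.

\begin{proposition} \label{prop:one}
Let $K\geq1$ and $\gamma\in(0,1)$, and let $\mathbf b_\gamma$ be the number of rejections of BH at level $\gamma$. Consider independent p-values that have distribution $F$ in block $1$ and are uniform in all other blocks. No valid method satisfies $|\R|\geq\mathbf b_\gamma-o_\P(m)$ for every concave $F$.
\end{proposition}

\section{Discussion}

A small amount of independence turns out to be worth more than PRDS. For blocks with a common concave distribution, three independent blocks remove the logarithmic penalty for arbitrary dependence and allow adaptation to $\pi_0$. Under the conditions of Theorem~\ref{thm:optimal}, they give at least the power of every method that is valid under PRDS. The reason is that a misleading appearance has to be produced in each block separately, so that its probability is raised to the power $K$.

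The price differs from that of closed BH. The new methods are not uniform improvements of BH. When the blocks differ, the maximum method can reject less than BH, and the other two can reject nothing. FDR control does not depend on the blocks being similar, but the results on power do, and Proposition~\ref{prop:one} shows that without PRDS this cannot be avoided altogether. Strong dependence within a block can also keep $\F_k$ away from $F$, in which case the methods stay valid but the power results do not apply.

The optimality is asymptotic, and it concerns the fraction that is rejected with probability tending to one. It does not exclude methods that raise the expected number of rejections by occasionally rejecting almost everything. We have not studied finite-sample power. For practical use the maximum method is the natural first candidate when PRDS is credible within blocks, since it requires only a different estimate of $\pi_0$.

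Several questions remain. We do not know whether the whole envelope can be attained when $\pi_0<1/\sqrt K$, although Theorem~\ref{thm:threshold} needs no such bound. We also do not know how much of it is open to monotone methods, or to methods that retain every BH rejection under PRDS. Finally, it would be useful to know the best trade-off between power and tolerance for differences between blocks.

\appendix

\section{Deferred proofs} \label{sec:proofs}

We begin with a construction and a helper lemma, both of which are used several times.

\paragraph{Hidden states.} In a given block, let each hypothesis be true with probability $\sigma$, independently. Independently of these labels, draw a state $j$ for the whole block. Given the labels and the state, draw the p-values independently, with density $g_j/\sigma$ for true hypotheses and $(f_j-g_j)/(1-\sigma)$ for false ones. Here $f_j$ is a density, $0\leq g_j\leq f_j$ and $\int g_j=\sigma$. Do this independently in each block. We use two facts.
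\begin{enumerate}
\item[(H1)] Given the labels, Assumption~\ref{ass:blocks} holds if the null distribution, averaged over the states, is stochastically at least uniform. A method that controls FDR given the labels also has expected false discovery proportion at most $\alpha$ unconditionally.
\item[(H2)] Given only that its state is $j$, the p-values of a block are independent with density $f_j$. Given all states and all p-values, a hypothesis $H_i$ in this block is true with probability $g_j(\p_i)/f_j(\p_i)$.
\end{enumerate}
For some states we specify the distributions of the p-values directly. For those states we only use that the false discovery proportion is non-negative.

\begin{lemma} \label{lem:crossing}
Let $h$ be concave and continuous on $[0,1]$, with $h(y_0)\geq\kappa>0$ and $h(1)<0$. Then $h$ has a unique zero $y^*$ in $(y_0,1)$. We have $h(y)\geq\kappa(y^*-y)$ on $[y_0,y^*]$ and $h(y)\leq-\kappa(y-y^*)$ on $[y^*,1]$.
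\end{lemma}

\begin{proof}
Let $y^*$ be a zero in $(y_0,1)$. The line through $(y_0,h(y_0))$ and $(y^*,0)$ has slope at most $-\kappa$. By concavity, $h$ lies above this line on $[y_0,y^*]$ and below it on $[y^*,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imitate}]
Consider one block, with constant $c$. Write $q=q(c)$ and $\sigma=cq=a(c,1)$. State $1$ has probability $q$, with $f_1=f$ and $g_1=\min\{f,c\}$. State $0$ has probability $1-q$. In state $0$ the null density is $(1-g_1/c)/(1-q)$, and the false hypotheses have the same density as in state $1$. If $q=1$ there is no state $0$, and if $\sigma=1$ there are no false hypotheses. The average null density is $g_1/c+(1-g_1/c)=1$, so the null p-values are uniform.

We check PRDS, given the labels. Let $i$ be a true hypothesis in this block and let $D\subseteq[0,1]^m$ be increasing. Put $h_j(u)=\P(\p\in D\mid\p_i=u,\textrm{ state $j$})$. Given the state, $\p_i$ is independent of the other p-values, so $h_0$ and $h_1$ are non-decreasing. The null density is non-increasing in state $1$ and non-decreasing in state $0$. The other null p-values of the block are therefore stochastically larger in state $0$, and no remaining p-value depends on the state. Hence $h_0\geq h_1$. Given $\p_i=u$, state $1$ has probability $g_1(u)/c$, which is non-increasing in $u$. It follows that
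\[
\P(\p\in D\mid\p_i=u)=\frac{g_1(u)}c\,h_1(u)+\Big(1-\frac{g_1(u)}c\Big)h_0(u)
\]
is non-decreasing in $u$. So is its average over $[0,u]$, which is $\P(\p\in D\mid\p_i\leq u)$.

Use the constant $c_k$ in block $k$. All blocks are in state $1$ with probability $\prod_kq(c_k)$. By (H1) and (H2),
\[
\prod_kq(c_k)\cdot\E\bigg(\frac{\sum_k\sum_{i\in\R\cap B_k}\min\{1,c_k/f(\p_i)\}}{|\R|\vee1}\bigg)\leq\alpha,
\]
where the expectation is for independent p-values with distribution $F$. Now average this inequality over the $K$ cyclic shifts of $(c_1,\ldots,c_K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
Taking all $c_k=\pi_0$ gives $\Psi(t)\geq\pi_0t$. For the upper bound, write $q_k=q(c_k)$ and $s=1-F(\lambda)$. By \eqref{eq:q} we have $c_k(q_k-\lambda)\leq s$, $c_kq_k\leq1$ and $q_k\leq1$. Therefore
\[
(1-\lambda)c_kq_k=q_k\,c_k(q_k-\lambda)+(1-q_k)\,c_kq_k\leq q_ks+1-q_k.
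\]
Since $a(c_k,t)\leq c_kt$, the expression in \eqref{eq:Psi} is at most
\[
\frac tK\sum_kc_kq_k\prod_{l\neq k}q_l\leq\frac t{1-\lambda}\Big(s\prod_kq_k+\frac1K\sum_k(1-q_k)\prod_{l\neq k}q_l\Big).
\]
The quantities $\prod_kq_k$ and $\sum_k(1-q_k)\prod_{l\neq k}q_l$ are the probabilities of no failure and of exactly one failure in $K$ independent trials. Their sum is at most $1$, which gives the upper bound.

For the last claim, take all $c_k$ equal to $c=f(1-\frac1{2K})$. Then $a(c,t)=ct$ and $q(c)\geq1-(c-\pi_0)/(2Kc)$. Bernoulli's inequality gives $cq(c)^K\geq c-(c-\pi_0)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thresholds}]
For $u\in T$, the numbers $\F_k(u)/\delta$ lie in an interval of length $2\bD/\delta$. They are rounded to the same value unless this interval meets $\xi+\mathbb Z$. The profiles therefore differ on a set of shifts of measure at most $2(L+1)\bD/\delta\leq\delta$. For the other shifts $|G-F|\leq\delta+\bD\leq2\delta$ on $T$. Since $F(u)\geq u$, the profile $G$ is plausible. Since $1-F(u)\geq\pi_0(1-u)\geq\pi_*(1-u)$, we also have $|s_G-(1-F)|\leq2\delta$ on $T$.

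Fix $t_0>0$, and let $t\in T$ with $t\geq t_0$. We claim that, for small $\delta$, the suprema that define $\Psi(t)$ and $\Psi_G(t)$ may both be restricted to $[\pi_*,M]^K$, where $M=8/(\pi_*t_0)$. For $c\leq\pi_*$ we have $q(c)=q_G(c)=1$, while $a$ and $a_G$ are non-decreasing in $c$, so no $c_k$ needs to be below $\pi_*$. Taking $u=0$ in the definitions shows that $q(c)$ and $q_G(c)$ are at most $2/c$, and that $a$ and $a_G$ are at most $2$. So if some $c_k>M$, both expressions are at most $4/M=\pi_*t_0/2$. At $(\pi_*,\ldots,\pi_*)$ both are at least $\pi_*t_0-3\delta$. This proves the claim.

Rounding $u$ up to a point of $T$ increases $u$ by at most $\delta$ and does not decrease $F(u)$. For $c\in[\pi_*,M]$, \eqref{eq:a} and \eqref{eq:q} thus give
\[
|a_G(c,t)-a(c,t)|\leq(M+5)\delta,\qquad|q_G(c)-q(c)|\leq(1+2/\pi_*)\delta.
\]
Hence $\Psi_G(t)=\Psi(t)+O(\delta)$. Define the concave function $h_\beta(y)=\beta y-\psi(y)$. Since $\pi_*t\leq\pi_0t\leq\Psi(t)$, we get
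\begin{equation} \label{eq:approx}
\beta G(t)-\max\{\Psi_G(t),\pi_*t\}=h_\beta(F(t))+O(\delta),
\end{equation}
uniformly over $t\in T$ with $t\geq t_0$.

If $\alpha<\alpha_K(F)$, then $h_\beta(F(t))\leq-(\alpha_K(F)-\alpha)F(t_0)$ for $t\geq t_0$. By \eqref{eq:approx}, no such $t$ satisfies \eqref{eq:tG} when $L$ is large. This is part 2.

If $\alpha>\alpha_K(F)$, choose $t_0$ with $h_\alpha(F(t_0))=2\kappa>0$. Note that $h_\alpha(1)\leq\alpha-\pi_0<0$ and $0\leq h_\alpha-h_\beta\leq\sqrt\delta$. For large $L$, Lemma~\ref{lem:crossing} applies to both $h_\alpha$ and $h_\beta$ with $y_0=F(t_0)$. The zero of $h_\alpha$ is $\rho_K(F)$, and the zero $\bar\rho_L$ of $h_\beta$ is within $\sqrt\delta/\kappa$ of it. By \eqref{eq:approx} and Lemma~\ref{lem:crossing}, there is a constant $C$ such that, for $t\in T$, \eqref{eq:tG} holds when $F(t_0)\leq F(t)\leq\bar\rho_L-C\delta$ and fails when $F(t)\geq\bar\rho_L+C\delta$. Consecutive values of $F$ on $T\cap[t_0,1]$ differ by at most $f(t_0)\delta$. Part 1 follows.
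\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
Let $\x_{-k}=\max_{l\neq k}\x_l$ and $\bt_{-k}=\min_{l\neq k}\bt_l$. Let $A_k$ be the event that $\bt_{-k}>0$ and $\x_{-k}\leq(1+\varepsilon)\min_{l\neq k}\x_l$. These are all independent of block $k$. Suppose that $H_i$ is rejected, with $i\in B_k$. Then $A_k$ occurs, $\p_i\leq(1+\varepsilon)\bt_{-k}$, and
\[
\frac{|\R|}m=\sum_lw_l\F_l(\bt_l)\geq\sum_l\frac{w_l\x_l\bt_l}{\alpha'}\geq\frac{\x_{-k}\bt_{-k}}{(1+\varepsilon)^2\alpha'}.
\]
Conditioning on the other blocks, we find for $i\in N\cap B_k$ that
\[
\E\Big(\frac{1\{i\in\R\}}{|\R|\vee1}\Big)\leq\frac{(1+\varepsilon)^3\alpha'}m\,\E\Big(\frac{1\{A_k\}}{\x_{-k}}\Big).
\]
Let $\sigma_k=|N\cap B_k|/|B_k|$. In both versions of the method $\sigma_k\leq\E(\x_k)$, because $\E(1-\F_k(\lambda))\geq\sigma_k(1-\lambda)$. Summing over $i\in N$ and using independence again, the FDR is at most
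\[
(1+\varepsilon)^3\alpha'\,\E\Big(\sum_kw_k\frac{\x_k}{\x_{-k}}1\{A_k\}\Big).
\]
It suffices to show that this sum never exceeds $1+\varepsilon$. That is clear for the non-adaptive version, so consider \eqref{eq:agree} with $K\geq3$. Each term is at most $1$, since $\x_k/\x_{-k}\leq1/w$. This covers the case that at most one $A_k$ occurs. Suppose that at least two occur. For any $k$, choose $k'\neq k$ such that $A_{k'}$ occurs, and choose $l\notin\{k,k'\}$. Then $\x_k\leq(1+\varepsilon)\x_l\leq(1+\varepsilon)\x_{-k}$. So the sum is at most $1+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
We use the following result of \citet{BR2008}. If a vector $\p$ is PRDS, $i\in N$ and $\P(\p_i\leq u)\leq u$ for all $u$, then $\E(1\{\p_i\leq\tau(\p)\}/\tau(\p))\leq1$ for every coordinatewise non-increasing function $\tau\geq0$, with $0/0=0$.

The method rejects the hypotheses with $\p_i\leq\bt$, where $\bt$ is the largest $t\in[0,1]$ with $t\max_k\tilde\x_k\leq\alpha\sum_kw_k\F_k(t)$. This threshold is coordinatewise non-increasing in $\p$. With $\tilde\x_{-k}=\max_{l\neq k}\tilde\x_l$ we have $|\R|\geq m\tilde\x_{-k}\bt/\alpha$. Apply the quoted result to block $k$, conditionally on the other blocks, and use $\sigma_k\leq\E(\tilde\x_k)$ as in the previous proof. This bounds the FDR by
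\[
\alpha\sum_kw_k\sigma_k\,\E\Big(\frac1{\tilde\x_{-k}}\Big)\leq\alpha\,\E\Big(\sum_kw_k\frac{\tilde\x_k}{\tilde\x_{-k}}\Big).
\]
For a given realization, let $j$ be the index of the largest $\tilde\x_k$, and let $y$ be the ratio of the largest to the second largest. Then $1\leq y\leq(1-w)/w\leq(1-w_j)/w_j$. The last sum is therefore at most
\[
w_jy+\frac{1-w_j}y=1+\frac{(y-1)(w_jy-1+w_j)}y\leq1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Let $h(t)=\alpha'F(t)-xt$. There are $t_0,\kappa>0$ such that $h(t_0)\geq\kappa$ for all small $\varepsilon$, and $h(1)<0$. By Lemma~\ref{lem:crossing}, $h$ has a unique zero $t'$ in $(t_0,1)$, and $F(t')\to\rho(x)$ as $\varepsilon\to0$. We have $|\x_k-x|\leq\bD/(1-\lambda)$, so $\alpha'\F_k(t)-\x_kt=h(t)+O(\bD)$ uniformly in $t$. Lemma~\ref{lem:crossing} gives $\bt_k=t'+O(\bD)$. As $\bD=o_\P(\varepsilon)$, the blocks agree with probability tending to one, and then $|\R|/m=F(t')+o_\P(1)$. For the maximum method, apply the same argument to the pooled empirical distribution function, with $\alpha'=\alpha$.
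\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $x_1=0.8$ and $x_2=0.9$. Let $t_2$ be small and $t_1=t_2/200$. For $j=1,2$, define
\[
f_j=\begin{cases}
2x_j/\alpha&\textrm{on $[0,t_j/3]$;}\\
x_j/(2\alpha)&\textrm{on $(t_j/3,t_j]$;}\\
h_j&\textrm{on $(t_j,1/4]$;}\\
x_j&\textrm{on $(1/4,1]$,}
\end{cases}
\]
where the constant $h_j$ makes $f_j$ a density. As $t_2\to0$ we have $h_1\to1.6$ and $h_2\to1.3$, while $x_j/(2\alpha)\geq2$. So $F_j$ is concave for small $t_2$, with null proportion $x_j$. Proposition~\ref{prop:sandwich} with $\lambda=1/4$ gives $\Psi(t)=x_jt$. Hence the critical level is $\alpha/2$, and $\rho_2(F_j)=F_j(t_j)=x_jt_j/\alpha$. Suppose that a valid method secures both fractions.

We first show that, for independent p-values with distribution $F_j$, the set $\R$ differs from $\mathbf D=\{i\colon\p_i\leq t_j\}$ by $o_\P(m)$ elements. The function $\eta=x_j/f_j$ is at most $2\alpha$ on $[0,t_j]$ and at least $2\alpha+\kappa$ elsewhere, for some $\kappa>0$. Writing $\eta-\alpha=(\eta-2\alpha)+\alpha$, we get
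\[
\sum_{i\in\R}(\eta(\p_i)-\alpha)\geq\sum_{i\in\mathbf D}(\eta(\p_i)-\alpha)+\alpha(|\R|-|\mathbf D|)+\kappa|\R\setminus\mathbf D|.
\]
The first term on the right is $o_\P(m)$, since $\int_0^{t_j}(\eta-\alpha)f_j=0$. The second is at least $-o_\P(m)$ by assumption. So the average of $\eta$ over $\R$ is at least $\alpha+\kappa|\R\setminus\mathbf D|/m-o_\P(1)$. This average is non-negative, and its expectation is at most $\alpha$ by Lemma~\ref{lem:imitate} with $c_1=c_2=x_j$. It follows that $|\R\setminus\mathbf D|=o_\P(m)$, and then also $|\mathbf D\setminus\R|=o_\P(m)$.

Now give each block the states $1$ and $2$, each with probability $1/2$, and take $\sigma=0.85$. Let $(g_1,g_2)$ equal $(1.7,0)$ on $[0,t_1]$, $(0,1.7)$ on $(t_1,t_2]$, and $(x_1,x_2)$ on $(1/4,1]$. On $(t_2,1/4]$, let $g_j$ be the constant for which $\int g_j=\sigma$. These constants tend to $1$ and $0.7$ as $t_2\to0$, so $0\leq g_j\leq f_j$ for small $t_2$. The function $g_1+g_2$ has integral $1.7$ and equals $1.7$ outside $(t_2,1/4]$, so it equals $1.7=2\sigma$ everywhere. The null p-values are therefore uniform.

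Both blocks are in state $j$ with probability $1/4$. Given this event, (H2) and the previous step show that the false discovery proportion converges in probability to $\int_0^{t_j}g_j/F_j(t_j)$. The lower limit of its unconditional expectation is thus at least
\[
\frac\alpha4\Big(\frac{1.7}{0.8}+\frac{199}{200}\cdot\frac{1.7}{0.9}\Big)>1.001\,\alpha,
\]
which contradicts (H1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $C=2K/\gamma$. Choose $\theta\in(0,1/2]$ and an integer $J$ such that $(1-\theta)^2J/(J+3C)>\alpha$. Put $t_j=\theta^{J+1-j}/C$ for $0\leq j\leq J$. For $j\in[J]$, let $F_j$ be the concave distribution whose density $f_j$ equals $C$ on $[0,t_j]$ and is constant on $(t_j,1]$. If block $1$ follows $F_j$, the pooled distribution function at $t_j$ is at least $2t_j/\gamma$. BH at level $\gamma$ then rejects all hypotheses with $\p_i\leq t_j$, with probability tending to one. A method with the stated property therefore has $|\R|\geq nCt_j-o_\P(m)$.

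Let all hypotheses outside block $1$ be true, with independent uniform p-values. In block $1$, take $\sigma=1-\theta$. State $j\in[J]$ has probability $1/(J+3C)$, density $f_j$, and
\[
g_j(u)=\frac{\sigma f_j(u)\,1\{u>t_{j-1}\}}{1-Ct_{j-1}}\leq f_j(u).
\]
In the remaining state, all p-values of block $1$ equal $1$.

We check the condition in (H1). The null distribution function in state $j$ is at most $F_j(u)$, and it is zero for $u\leq t_{j-1}$. Fix $u<1$. At most one $j$ has $t_{j-1}<u\leq t_j$, and for it $F_j(u)=Cu$. For the indices with $t_j<u$ we have $F_j(u)\leq u+Ct_j$, and these $t_j$ sum to at most $2u$. The null distribution functions of the $J$ states therefore sum to at most $(J+3C)u$, as required.

Given state $j$ and the p-values, (H2) says that each hypothesis is true with probability at least $1-\theta$, except for those in block $1$ with $\p_i\leq t_{j-1}$. There are $\theta nCt_j+o_\P(m)$ exceptions. The expected false discovery proportion given state $j$ is thus at least $(1-\theta)^2-o(1)$. Summing over the states gives a lower limit of at least $(1-\theta)^2J/(J+3C)>\alpha$, which contradicts (H1).
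\end{proof}

\end{document}
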